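\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Overcomplete HMMs without Randomness,\\ Sparsity or Full Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider hidden Markov models with far more hidden states than output symbols. Known polynomial-time guarantees for such models require a random observation matrix and a sparse, invertible transition matrix. We show that one deterministic inequality can replace these assumptions: the robust Kruskal rank of the observation matrix should be large compared with an effective degree of the chain. The transition matrix may be dense, singular and full of short cycles, and the alphabet may be polylogarithmic in the number of states. The output distribution can then be learned in polynomial time, and so can the parameters if the least singular value of the transition matrix is inverse polynomial. This answers a question of Sharan, Kakade, Liang and Valiant. In terms of coherence, our condition is tight up to a constant factor. Just beyond it, learning the distribution is as hard as learning parity with noise, and learning the parameters can take exponentially many samples. For smoothed observations over an alphabet of constant size, we also remove the rank and cycle assumptions for walks on graphs of bounded degree.
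\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) with $n$ states and $m$ output symbols can be learned in polynomial time if its transition matrix $T$ and observation matrix $O$ both have rank $n$ in a robust sense \cite{MR,HKZ,AHK}. This forces $m\ge n$. A model of text or speech, on the other hand, needs many more states than symbols. It is \emph{overcomplete}.

Sharan, Kakade, Liang and Valiant \cite{SKLV} gave a polynomial-time guarantee in this regime under four assumptions: $T$ is sparse, $T$ has almost no short cycles, $T$ has condition number $m^{O(1)}$, and $O$ is random. They asked whether a structural property of $O$, such as its Kruskal rank, could take the place of randomness, and whether the first two assumptions are needed. The conditioning assumption is also restrictive. A shift register and a walk on a square torus of even side both have singular transition matrices. We therefore ask:
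\begin{enumerate}
\item Which \emph{fixed} observation matrices make an overcomplete HMM learnable?
\item Which property of the transition matrix matters?
\item What happens when these properties fail?
\end{enumerate}

\noindent\textbf{Our contributions.}
We measure $T$ by its \emph{effective degree}, defined in Section~\ref{sec:notation}. For a doubly stochastic matrix it is the reciprocal of the least squared Euclidean norm of a row or column. It is bounded for chains of bounded degree, for lazy chains and for well-conditioned chains, and it can be bounded when $T$ is dense or singular. Write $\pmin\le 1/n$ for the least stationary probability and $O_j$ for the $j$th column of $O$.

\begin{thm}\label{thm:kruskal}
Fix $\delta>0$. Let $T$ be irreducible with effective degree at most $d$. Suppose that every $k+1\le n$ columns of $O$ have least singular value at least $\tau\max_j\|O_j\|_2$, where
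\[
k\ \ge\ (20d/\tau)^2\, m^{\delta}.
\]
Then the distribution of $L$ consecutive outputs can be learned to $\ell_1$ error $\epsilon$ with $\poly(m,1/\pmin,L,1/\epsilon)$ time and samples. If $T$ is invertible, the parameters can be learned to error $\epsilon$ with $\poly(m,1/\pmin,1/\sigma_{\min}(T),1/\epsilon)$ time and samples.
\end{thm}

The inequality does not involve $n$, and explicit matrices satisfy it with $n=\exp(m^{\Omega(1)})$. The previous bound from Kruskal rank used windows of length $O(n/k)$, at a cost exponential in that length \cite{BCV}. Our windows have length $O(\log_m n)$ when $\pmin\ge 1/\poly(n)$.

Theorem~\ref{thm:kruskal} follows from Theorem~\ref{thm:main}, which needs only $\rho d\le 1/10$, where $\rho$ is a coherence parameter of $O$. Theorem~\ref{thm:lower} shows that this is the right condition, since both conclusions fail for models with $\rho d\le 8$. The first fails if parity with noise is hard, and the second fails unconditionally.

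Such conditions on $O$ require the alphabet to grow with $n$. For alphabets of constant size, Theorem~\ref{thm:constant} treats smoothed observations. It applies to the random walk on \emph{every} connected graph of bounded degree, whatever its spectrum or girth.

\medskip\noindent\textbf{Technical contribution.}
The difficulty is to bound the least singular value of a multi-step likelihood matrix. Earlier arguments lose a factor of $\sigma_{\min}(T)$ at each step of the window \cite{BCV,SKLV,BCPV}. We include the symbol emitted by the starting state and construct an approximate right inverse directly. The construction uses the transpose of $T$ instead of its inverse, and the nonnegativity of $T$ turns entrywise bounds into operator norm bounds. As a result, $\sigma_{\min}(T)$ does not appear in the bound at all.

\medskip\noindent\textbf{Related work.}
An ergodic HMM with invertible $T$ and distinct output distributions is identifiable \cite{AHL}. Generic overcomplete models are identifiable from short windows \cite{AMR,HGKD}. These results concern exact moments. The closest quantitative results are \cite{BCV}, \cite{SKLV}, and the smoothed analysis of Bhaskara, Chen, Perreault and Vijayaraghavan \cite{BCPV}. The last assumes $m\ge n^{\Omega(1)}$ and a sparse, invertible $T$. In that range it tolerates smaller perturbations and larger degrees than we do. Arbitrary HMMs can be learned from conditional samples \cite{KKMZ,LM}, but we use only ordinary samples. Our algorithm is the usual spectral method with a truncated pseudoinverse. Our coherence parameter comes from sparse recovery \cite{SV,JN}, and we relate it to Kruskal rank by Maurey's sampling argument \cite{Pisier}.

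\medskip\noindent\textbf{Outline.}
Section~\ref{sec:setup} gives definitions, the algorithm and the main idea. Section~\ref{sec:main} treats fixed observation matrices, Section~\ref{sec:constant} constant alphabets, and Section~\ref{sec:lower} lower bounds. These sections contain sketches, and the appendices contain complete proofs.

\section{Setup and overview}\label{sec:setup}

\subsection{Notation and preliminaries}\label{sec:notation}

The hidden state is $h_s\in[n]$, with $n\ge2$, and the output is $y_s\in[m]$. We take $T(i,j)=\Prob[h_1=j\mid h_0=i]$, so that \emph{rows} of $T$ sum to one. The column $O_i$ is the output distribution of state $i$, and $D_a=\mathrm{diag}(O_1(a),\dots,O_n(a))$. The chain is irreducible, with stationary row vector $\pi$. We put $\Pi=\mathrm{diag}(\pi)$ and write $T'=\Pi^{-1}T^\top\Pi$ for the time reversal. An unmarked norm is the Euclidean or operator norm, and $\sigma_n$ is the $n$th singular value.

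A sample is an independent window of the stationary output process. As in \cite{HKZ}, \emph{learning the distribution} means producing an efficiently computable $Q$ with
\[
\sum_{w\in[m]^L}|Q(w)-\Prob[w]|\le\epsilon.
\]
\emph{Learning the parameters} means estimating all entries of $T$ and $O$ to within $\epsilon$, up to relabeling the states. Algorithms are given $n$ and the bounds in the hypotheses, and succeed with probability at least $0.9$.

\medskip\noindent\textbf{Effective degree.} For $\Lambda\in\{I,\Pi^{1/2}\}$ let $S=\Lambda T\Lambda^{-1}$, and define
\[
d(T)=\min_{\Lambda}\ \max_i\ \frac{\|S\|^2}{\sum_j S(i,j)^2}.
\]
The \emph{effective degree} is $\max\{d(T),d(T')\}$. For $\Lambda=\Pi^{1/2}$ we have $\|S\|=1$, and the denominator is $(TT')(i,i)$. This is the probability of returning to $i$ after one step forward and one step backward.

\medskip\noindent\textbf{Separation.} We call $O$ \emph{$(\rho,B)$-separated} if for each state $i$ there is $\phi_i\in\R^m$ with
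\[
\ip{\phi_i}{O_i}=1,\qquad |\ip{\phi_i}{O_j}|\le\rho\quad(j\ne i),\qquad \|\phi_i\|\le B.
\]
This can be checked by convex programming. We always take $\rho>0$. Note that $B\ge1$.

\subsection{Method of moments}

We index by all strings of length at most $t$, including the empty string, whose coordinate vector is $e$. Define
\[
F(i,w)=\Prob[y_0\cdots y_{|w|-1}=w\mid h_0=i],\qquad
A(u,i)=\Prob[y_{1-|u|}\cdots y_0=u,\ h_0=i].
\]
We call $F$ the \emph{likelihood matrix}. If $F'$ is the likelihood matrix of $T'$, then $A$ equals $F'^{\top}\Pi$ up to the order of its rows. Hence
\begin{equation}\label{eq:past}
\sigma_n(A)\ge\pmin\,\sigma_n(F').
\end{equation}
The moments $H(u,w)=\Prob[uw]$ and $H_a(u,w)=\Prob[uaw]$ factor as
\[
H=ATF,\qquad H_a=ATD_aTF.
\]
The algorithm forms their empirical versions $\hat H,\hat H_a$. It discards the singular values of $\hat H$ below a threshold $\eta$, lets $G$ be the pseudoinverse of the result, and returns
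\begin{equation}\label{eq:Q}
Q(a_1\cdots a_L)=e^\top\hat H\,G\,\hat H_{a_1}\,G\cdots\hat H_{a_L}\,G\,\hat He .
\end{equation}
It obtains the parameters by simultaneous diagonalization. Appendix~\ref{app:moments} proves the following reduction.

\begin{prop}\label{prop:moments}
Suppose $\sigma_n(F),\sigma_n(A)\ge\gamma$, where $0<\gamma\le1$. For every $T$, the distribution can be learned from windows of length $2t+1$ with $\poly(n,m,t,1/\gamma,L,1/\epsilon)$ time and samples. If also $\sigma_{\min}(T)\ge\gamma$ and $\|O_i-O_j\|\ge\gamma$ for all $i\neq j$, the parameters can be learned with $\poly(n,m,t,1/\gamma,1/\epsilon)$ time and samples.
\end{prop}

There is no factor $m^t$, because the empirical matrices are sparse and are needed only to Euclidean accuracy.

\subsection{High-level proof strategy}

A \emph{test} is a vector $f$ indexed by strings, and its \emph{response} is $Ff\in\R^n$. We want one test per state, each of polynomial norm, whose responses form a matrix $R$ close to the identity.

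The one-symbol tests $\phi_i$ have response matrix $K(j,i)=\ip{\phi_i}{O_j}$. Its off-diagonal entries are small, but its rank is at most $m$. To improve a test for $i$, we apply $\phi_i$ to the first symbol and a combination of tests for the successors of $i$ to the remaining symbols. For doubly stochastic $T$, and up to rescaling columns, this performs the update
\[
R\ \longmapsto\ K\circ(TRT^\top),
\]
where $\circ$ is the entrywise product. The diagonal shrinks by a factor of at most about $d$, while the off-diagonal part is multiplied by at most $\rho$. Old errors therefore decay geometrically when $\rho d$ is small. Merging paths create new errors at each step, but these are dominated entrywise by a multiple of $\rho\, TT^\top$, whose operator norm is small.

\subsection{Illustrative examples}\label{sec:examples}

Let $q$ be prime and $r<q$. Assign to each state a distinct polynomial over $\mathbb F_q$ of degree at most $r$, and let it emit a uniform point on the graph of that polynomial. This is DeVore's matrix \cite{DeVore}, with $m=q^2$ and $n=q^{r+1}$. Two graphs share at most $r$ points, so their indicators show that $O$ is $(r/q,\sqrt q)$-separated. By Gershgorin's theorem, the singular value condition of Theorem~\ref{thm:kruskal} holds with $\tau=1/\sqrt2$ and $k=\lfloor q/2r\rfloor$. Taking $r\approx\sqrt q$ gives a single observation matrix with $n\ge\exp(m^{1/4})$ that works for every chain of effective degree at most $m^{1/10}$, once $q$ is large.

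Conversely, suppose some $k$ columns of $O$ are linearly dependent. Let $T$ average over the corresponding states and then apply a cyclic permutation. Its effective degree is $k$, and $F$ has dependent rows for every $t$. So Kruskal rank at least $d$ is necessary for any bound on $\sigma_n(F)$ that covers all chains of effective degree $d$.

\section{Learnability results for fixed observation matrices}\label{sec:main}

\noindent\textbf{Assumptions:}
\begin{enumerate}
\item \emph{The chain does not spread too quickly:} its effective degree is at most $d$.
\item \emph{The outputs are separated:} $O$ is $(\rho,B)$-separated, with $\rho d\le 1/10$.
\end{enumerate}

\begin{thm}\label{thm:main}
Under these assumptions, put
\[
t=\left\lceil\frac{\log(4n/\pmin)}{\log(1/(4\rho d))}\right\rceil,\qquad
\alpha=\frac{\log(2Bd)}{\log(1/(4\rho d))},\qquad
N_0=mBd\,\pmin^{-1-\alpha}.
\]
Then
\begin{equation}\label{eq:main}
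\sigma_n(F),\ \sigma_n(F')\ \ge\ \frac{\pmin}{2\sqrt n}\,(2Bd)^{-t}.
\end{equation}
From windows of length $2t+1$, the distribution can be learned with $\poly(N_0,L,1/\epsilon)$ time and samples, and the parameters with $\poly(N_0,1/\sigma_{\min}(T),1/\epsilon)$ time and samples.
\end{thm}

\noindent\emph{Proof sketch.} We write $R=I+E+Z$. The matrix $E$ holds the errors from merging paths and keeps a small operator norm. The matrix $Z$ holds what remains of the initial error. For a general chain, $Z$ may cancel a diagonal entry during the update. Whenever that is possible we restart the affected test from $\phi_i$. A restart occurs only where the bound on $Z$ is already large enough to absorb it, so that bound still contracts at every step.\hfill$\square$

\subsection{Discussion of the assumptions}

The exponent $\alpha$ is bounded if $B$ and $d$ are constants, or if $\rho d\le m^{-\Omega(1)}$ and $Bd\le m^{O(1)}$. If $B$, $d$ and $1/\pmin$ are polynomial in $n$, the bound is at worst quasipolynomial.

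Separation follows from robust Kruskal rank, which gives Theorem~\ref{thm:kruskal}.

\begin{lem}\label{lem:maurey}
Let $\nu=\max_j\|O_j\|$. If every $k+1\le n$ columns of $O$ have least singular value at least $\tau\nu$, then $O$ is $\big(2/(\tau\sqrt k),\,2/(\tau\nu)\big)$-separated.
\end{lem}

Separation also follows from smoothing. Let $m$ be even and $0<\sigma\le1$. An adversary who knows $T$ chooses an observation matrix $\bar O$ with entries at least $\sigma/m$. Its \emph{$\sigma$-smoothing} has columns
\[
O_i=\bar O_i+\frac{\sigma}{m}\,\xi_i,\qquad
\xi_i=(g_{i,1},-g_{i,1},\dots,g_{i,m/2},-g_{i,m/2}),
\]
where the $g_{i,a}$ are independent and uniform on $[-1,1]$. Write $\bar\nu=\max_j\|\bar O_j\|\ge m^{-1/2}$.

\begin{lem}\label{lem:smooth}
There is an absolute constant $C_0$ such that, if $m\ge C_0\log n$, the $\sigma$-smoothing is $(C_0\bar\nu\sqrt{\log n}/\sigma,\ C_0\sqrt m/\sigma)$-separated with probability at least $1-1/n$.
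\end{lem}

Thus, if $\bar\nu=O(m^{-1/2})$, an alphabet of size $O(d\log n/\sigma)^3$ is enough for $\alpha=O(1)$.

\subsection{Examples of transition matrices which satisfy the assumptions}

\begin{enumerate}
\item \emph{Sparse chains.} Suppose each row and column has at most $\Delta$ nonzero entries, of any sizes. Then $\|T\|^2\le\Delta$ and each row has squared norm at least $1/\Delta$. The same holds for $T'$, so the effective degree is at most $\Delta^2$. For a $\Delta$-regular graph it equals $\Delta$.
\item \emph{Dense chains with a heavy part.} If $T(i,i)\ge\beta$ for all $i$, the effective degree is at most $\beta^{-2}$. The same bound holds for $T=\beta P+(1-\beta)U$, with $P$ a permutation and $U$ any doubly stochastic matrix.
\item \emph{Well-conditioned chains.} Suppose, as in \cite{SKLV}, that $\|xT\|_1,\|xT'\|_1\ge\beta\|x\|_1$ for all $x$. Then $T^{-1}$ has norm at most $1/\beta$ on $L^\infty(\pi)$ and $L^1(\pi)$, and hence on $L^2(\pi)$ by interpolation. So the effective degree is at most $\beta^{-2}$.
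\end{enumerate}

\section{Learnability with a constant alphabet}\label{sec:constant}

For fixed $m$ and large $n$, many columns of $O$ are nearly equal, and bounded effective degree no longer controls $F$. For example, if $T=\frac12I+\frac1{2n}\one\one^\top$, each column of $F$ is a polynomial of degree at most $t$ in $O_i$, so $F$ has rank at most $(t+1)^m$. Sparse chains, however, can still be learned with no assumption on rank or cycles.

\begin{thm}\label{thm:constant}
There is an absolute constant $c>0$ with the following property. Let $\Delta\ge2$ be an integer and $n\ge\Delta^2$. Let $T$ be irreducible, with every nonzero entry of $T$ and $T'$ at least $1/\Delta$. Let $O$ be a $\sigma$-smoothing with $\bar\nu\le c\sigma\Delta^{-21}$. With probability at least $1-6/n$ over $O$, both learning guarantees of Theorem~\ref{thm:main} hold with $t\le\log_\Delta n$ and
\[
N_0=n^{\log_\Delta(m/\sigma)}/\pmin .
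\]
\end{thm}

For fixed $\Delta$ and $\sigma$, the hypothesis can be met with a fixed $m$. For the simple random walk on any connected graph of maximum degree $\Delta$ we have $\pmin\ge1/(\Delta n)$, so $N_0=\poly(n)$.

\medskip\noindent\emph{Proof sketch.} Every state begins a self-avoiding path of logarithmic length. The chain may rarely follow it, but inverse polynomial probability is enough. At each position we choose a one-symbol test that responds to the state on the path and annihilates all other predecessors of the next state. Paths that merge into the chosen path then contribute exactly zero. As in \cite{SKLV}, the randomness of $O$ suppresses the paths that stay apart from it.\hfill$\square$

\section{Lower bounds beyond the threshold}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $q$ be prime.
\begin{enumerate}
\item[(a)] For $2\le r<q$, there are two HMMs with $m=q^2$, $n=q^{r+1}$, uniform stationary distribution, $\sigma_{\min}(T)\ge1/(4n^2)$, effective degree at most $4q$, and the same $(r/q,\sqrt q)$-separated observation matrix, such that the following holds. Learning the parameters to error below $1/(4q)$ on both models requires $\exp(\Omega(n/m))$ observed symbols, whatever the window length.
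\item[(b)] Fix $q$. Consider HMMs with effective degree at most $8q$, a $(1/q,\sqrt q)$-separated observation matrix, and $m,1/\pmin=O(n)$. A polynomial-time algorithm for learning their distributions would give one for parity with constant noise rate.
\end{enumerate}
\end{thm}

In (a) with $r=2$, and in (b), the product $\rho d$ is at most $8$.

\medskip\noindent\emph{Proof sketch.} The vertical translates of a polynomial's graph partition $\mathbb F_q^2$. A transition to a random translate therefore hides the polynomial. For (b), we use this to hide the running parity in the construction of Mossel and Roch \cite{MR}. For (a), we add a small term that makes $T$ invertible. It is arranged so that information leaks only at one end of a sequence of $n/m$ layers, and the two models differ only at the other end.\hfill$\square$

\section{Conclusion and Future Work}

Overcomplete HMMs can be learned under a checkable condition that compares the separation of the outputs with the spread of the transitions. For separation, the threshold is determined up to a constant factor. Several questions remain. In terms of Kruskal rank there is a gap between the necessary order $d$ and the sufficient order $d^2$. Near the threshold our bound is only quasipolynomial when $B$ or $d$ grows with $n$. Finally, Theorem~\ref{thm:constant} needs an alphabet that is large compared with the degree. We do not settle the binary case, or the question in \cite{SKLV} about dense chains with a constant alphabet.

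\appendix

\section{Proofs for Section~\ref{sec:main}: fixed observation matrices}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove \eqref{eq:main} for $F$. The argument for $F'$ is identical.

Choose $\Lambda$ attaining $d(T)$ and let $S=\Lambda T\Lambda^{-1}$. The condition number $\chi$ of $\Lambda$ satisfies $\chi^2\le1/\pmin$. Write $\|X\|_\Lambda=\|\Lambda X\Lambda^{-1}\|$, and write $|X|$ for the entrywise absolute value. If $|X|\le Y$ entrywise, then $\|X\|_\Lambda\le\|Y\|_\Lambda$. Define the nonnegative matrix
\[
C=\Lambda^{-1}S^\top\Lambda/\|S\|^2 .
\]
Since $S$ has eigenvalue $1$, we have $\|S\|\ge1$. Hence
\[
\|C\|_\Lambda\le1,\qquad \|T\|_\Lambda\|C\|_\Lambda=1,\qquad
\kappa_i:=(TC)(i,i)=\frac{\sum_jS(i,j)^2}{\|S\|^2}\ge\frac1d .
\]
For any matrix $X$, the entry $(TXC)(i,i)$ is the quadratic form of $\Lambda X\Lambda^{-1}$ at the $i$th row of $S/\|S\|$. Therefore
\begin{equation}\label{eq:diag}
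|(TXC)(i,i)|\le\kappa_i\|X\|_\Lambda .
\end{equation}
Put $\theta=4\rho d\le2/5$, and define nonnegative row vectors by
\[
z_1=\rho\one^\top,\quad z_{s+1}=\theta z_sC,\qquad
b_1=B\one^\top,\quad b_{s+1}=2Bd\,b_sC+b_1 .
\]

\medskip\noindent\textbf{Claim.} For each $1\le s\le t$ there are tests $f_1,\dots,f_n$, supported on strings of length at most $s$, with $\|f_i\|\le b_s(i)$. Their response matrix $R(j,i)=(Ff_i)(j)$ has the form $I+E+Z$, where
\[
\big\||E|\big\|_\Lambda\le\tfrac14,\qquad |Z(j,i)|\le z_s(i)\quad\text{for all }i,j.
\]

For $s=1$, take $f_i=\phi_i$, $E=0$ and $Z=K-I$. Suppose the claim holds for $s$, and let $u=z_sC$. The rows of $T$ sum to one, so
\begin{equation}\label{eq:junk}
|(TZC)(j,i)|\le u(i)\quad\text{for all }i,j.
\end{equation}
We define the new test $f_i^+$ and the $i$th columns of the new matrices $E^+,Z^+$ in two cases. Both matrices will have zero diagonal.

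\emph{Case 1: $u(i)\le1/(4d)$.} By \eqref{eq:diag} and \eqref{eq:junk},
\[
c_i:=(TRC)(i,i)\ \ge\ \kappa_i-\frac{\kappa_i}4-\frac1{4d}\ \ge\ \frac1{2d}.
\]
Let $f_i^+$ vanish on the empty string. For a symbol $a$ followed by a string $w$, set
\[
f_i^+(aw)=\frac{\phi_i(a)}{c_i}\sum_lC(l,i)f_l(w).
\]
Then $\|f_i^+\|\le2Bd\,(b_sC)(i)\le b_{s+1}(i)$. By the Markov property, the response at $j$ is $K(j,i)(TRC)(j,i)/c_i$, which equals $1$ when $j=i$. For $j\ne i$, split it into
\[
E^+(j,i)=\frac{K(j,i)}{c_i}\big(T(I+E)C\big)(j,i),\qquad
Z^+(j,i)=\frac{K(j,i)}{c_i}(TZC)(j,i).
\]
By \eqref{eq:junk}, $|Z^+(j,i)|\le2\rho d\,u(i)\le z_{s+1}(i)$.

\emph{Case 2: $u(i)>1/(4d)$.} Take $f_i^+=\phi_i$, so that $\|f_i^+\|\le B\le b_{s+1}(i)$. For $j\neq i$, set $E^+(j,i)=0$ and $Z^+(j,i)=K(j,i)$. Then
\[
|Z^+(j,i)|\le\rho\le4\rho d\,u(i)=z_{s+1}(i).
\]

In both cases $|E^+|\le2\rho d\,T(I+|E|)C$ entrywise. So
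\[
\big\||E^+|\big\|_\Lambda\le2\rho d\cdot\tfrac54\le\tfrac14,
\]
and the claim follows.

\medskip
Take $s=t$. Since $\|C^{t-1}\|\le\chi$ and $\rho\le\theta$, we have $\|z_t\|\le\chi\sqrt n\,\theta^t$. By the choice of $t$,
\[
\|Z\|_\Lambda\le\chi\sqrt n\,\|z_t\|\le n\chi^2\theta^t\le\tfrac14 .
\]
Thus $\|R-I\|_\Lambda\le1/2$, and $\|R^{-1}\|\le2\chi$.

Next, $\|b_{s+1}\Lambda^{-1}\|\le2Bd\,\|b_s\Lambda^{-1}\|+\|b_1\Lambda^{-1}\|$. Since $2Bd\ge2$, this gives
\[
\|b_t\|\le2\chi(2Bd)^{t-1}B\sqrt n\le\chi\sqrt n\,(2Bd)^t .
\]
Let $\Phi$ have the tests as its columns. Then $F\Phi=R$ and $\|\Phi\|\le\|b_t\|$. So $\Phi R^{-1}$ is a right inverse of $F$ of norm at most $2\chi^2\sqrt n\,(2Bd)^t$. This proves \eqref{eq:main}.

Finally, $(2Bd)^t\le2Bd\,(4n/\pmin)^\alpha\le2Bd\,\pmin^{-4\alpha}$, and separation gives $\|O_i-O_j\|\ge(1-\rho)/B$. The learning guarantees follow from \eqref{eq:past} and Proposition~\ref{prop:moments}.\hfill$\square$

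\subsection{Proofs of Lemma~\ref{lem:maurey} and Theorem~\ref{thm:kruskal}}

Fix $i$, let $\mathcal B$ be the Euclidean unit ball, and put
\[
\mathcal K=\frac{\tau\sqrt k}{2}\,\mathrm{conv}\{\pm O_j:j\ne i\}+\frac{\tau\nu}2\,\mathcal B .
\]
A point of the convex hull is the mean of a distribution on the vectors $\pm O_j$. The average of $k$ independent draws has mean squared error at most $\nu^2/k$. Hence every point of $\mathcal K$ lies within $\tau\nu$ of the span of some $k$ columns other than $O_i$.

By hypothesis, $O_i$ is at distance at least $\tau\nu$ from every such span. So $\lambda O_i\notin\mathcal K$ for $\lambda>1$, and $O_i$ is not an interior point of $\mathcal K$. Since $0$ is an interior point, there is $\phi_i$ with $\ip{\phi_i}{O_i}=1$ and $\ip{\phi_i}{x}\le1$ on $\mathcal K$. That is,
\[
\frac{\tau\sqrt k}2\max_{j\ne i}|\ip{\phi_i}{O_j}|+\frac{\tau\nu}2\|\phi_i\|\le1 .
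\]
This proves the lemma.

Under the hypothesis of Theorem~\ref{thm:kruskal}, the lemma gives $\rho d\le m^{-\delta/2}/10$. Since $\nu\ge m^{-1/2}$ and $k\le m$, it also gives $2Bd\le4\sqrt m\,d/\tau\le m$. So $\alpha\le2/\delta$, and Theorem~\ref{thm:main} applies.\hfill$\square$

\section{Proofs for smoothed observation matrices}

We use the following consequence of the density bound of Rudelson and Vershynin \cite{RV}. If $g$ has independent coordinates uniform on $[-1,1]$ and $P$ is an orthogonal projection of rank $r$, then
\begin{equation}\label{eq:RV}
\Prob\big[\|Pg\|\le x\sqrt r\big]\le(C_1x)^r\qquad(x>0),
\end{equation}
where $C_1$ is an absolute constant. Note also that $\|O_j\|\le\bar\nu+\sigma/\sqrt m\le2\bar\nu$ always.

\begin{lem}\label{lem:test}
Let $W\subseteq\R^m$ be a fixed subspace of dimension at most $m/4$ that contains $\bar O_i$. There is a vector $\phi$, depending only on $W$ and $\xi_i$, such that almost surely $\phi\perp W$ and $\ip{\phi}{O_i}=1$. For $1\le p\le m/32$ and every fixed $x\in\R^m$,
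\[
\big(\E|\ip\phi x|^p\big)^{1/p}\le C_2\sqrt p\,\|x\|/\sigma,\qquad
\big(\E\|\phi\|^p\big)^{1/p}\le C_2\sqrt m/\sigma,
\]
where $C_2\ge1$ is an absolute constant.
\end{lem}

\begin{proof}
The vector $\xi_i/\sqrt2$ is an isometric image of $g_i$ in a fixed subspace $V$ of dimension $m/2$. Let $P$ project onto $V\cap W^\perp$, which has dimension $r\ge m/4$. Set
\[
\phi=\frac m\sigma\,\frac{P\xi_i}{\|P\xi_i\|^2}.
\]
The two identities are immediate. Integrating \eqref{eq:RV} gives $\E\|P\xi_i\|^{-s}\le2(C_1/\sqrt r)^s$ for $0<s\le r/2$. Taking $s=p$ gives the second estimate. By Khintchine's inequality, $\ip{\xi_i}{Px}$ has $L^{2p}$ norm $O(\sqrt p\,\|x\|)$. Cauchy--Schwarz, with $s=4p$, then gives the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Apply Lemma~\ref{lem:test} with $W=\mathrm{span}(\bar O_i)$ and $p=\lceil3\ln n\rceil$, conditioning on the other columns. Each of the $n^2$ quantities $\|\phi_i\|$ and $|\ip{\phi_i}{O_j}|$, $j\ne i$, exceeds three times its $L^p$ bound with probability at most $3^{-p}\le n^{-3}$. Take a union bound.
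\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

Every state has at most $\Delta$ successors and at most $\Delta$ predecessors. Put
\[
\ell=\lfloor\tfrac12\log_\Delta n\rfloor\ge1,\quad t=2\ell,\quad p=2\Delta+1,\quad
\rho=\Delta^{-20},\quad B=C_2\sqrt m/\sigma .
\]
Then $\Delta^{2\ell}\le n\le\Delta^{4\ell}$. For $c$ small enough, $p\le m/32$ and $2C_2\sqrt p\,\bar\nu/\sigma\le\rho$.

\medskip\noindent\emph{The tests.} Fix a state $i$. Fewer than $\Delta^{t}$ states can be reached from $i$ in fewer than $t$ steps. By irreducibility there is a path $i=i_1,i_2,\dots,i_{t+1}$ of distinct states. Let $w_s$ be the probability that the chain started at $i_1$ follows $i_1,\dots,i_s$.

For $u\le t$, apply Lemma~\ref{lem:test} to the state $i_u$. Take $W$ to be spanned by $\bar O_{i_u}$ and the columns $O_j$ of the predecessors $j\ne i_u$ of $i_{u+1}$. This subspace is independent of $\xi_{i_u}$. Call the resulting vector $\psi_u$. The test
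\[
f_{i,s}=w_s^{-1}\,\psi_1\otimes\cdots\otimes\psi_s
\]
on strings of length $s$ has response
\[
R_{i,s}(j)=w_s^{-1}\,\E_h\Big[\prod_{u=1}^s\ip{\psi_u}{O_{h_u}}\ \Big|\ h_1=j\Big],
\]
where $\E_h$ averages over the hidden path only. If $h_u\ne i_u$ and $h_{u+1}=i_{u+1}$, the $u$th factor is zero. So a contributing path that differs from $i_u$ at some time $u$ differs from the chosen path at all later times.

\medskip\noindent\emph{A product estimate.} For every $U\subseteq[t]$ and all fixed states $j_u\ne i_u$,
\begin{equation}\label{eq:product}
\E\prod_{u\in U}|\ip{\psi_u}{O_{j_u}}|\le\rho^{|U|},\qquad
\E\prod_{u\in U}\|\psi_u\|\le B^{|U|}.
\end{equation}
To see this, note that the $u$th factor depends on $O_{i_u}$ and on at most $\Delta$ other columns. Draw an arc from $u$ to $v\ne u$ if that factor depends on $O_{i_v}$. The $i_v$ are distinct, so all out-degrees are at most $\Delta$. Every subgraph of the underlying undirected graph thus has a vertex of degree at most $2\Delta$, and the graph has a proper coloring with $p$ colors.

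For one color class, condition on all columns except the $O_{i_u}$ with $u$ in the class. Its factors become independent. By Lemma~\ref{lem:test}, each has $p$th moment at most $\rho^p$, or $B^p$ for the second product. H\"older's inequality across the $p$ classes proves \eqref{eq:product}.

\medskip\noindent\emph{Off-diagonal responses and norms.} For $j\ne i$, every contributing path avoids $i_u$ at every time $u$. So \eqref{eq:product} gives $\E|R_{i,s}(j)|\le(\Delta\rho)^s$. Hence
\[
|R_{i,s}(j)|\le\frac1{4n}\qquad\text{for all }i\ne j\text{ and }\ell<s\le t,
\]
except with probability at most $8n^3(\Delta\rho)^{\ell+1}\le1/n$. Similarly, $\E\|f_{i,s}\|\le(\Delta B)^s$. So $\sum_{i,s}\|f_{i,s}\|\le2n^2(\Delta B)^t$, except with probability at most $1/n$.

\medskip\noindent\emph{Diagonal responses.} For $2\le a\le s\le t$, put
\[
Y_{a,s}=\E_h\Big[\prod_{u=a}^s\one_{\{h_u\ne i_u\}}\,|\ip{\psi_u}{O_{h_u}}|\ \Big|\ h_{a-1}=i_{a-1}\Big].
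\]
Splitting according to the time at which the hidden path leaves the chosen one gives
\[
|R_{i,s}(i)-1|\le\sum_{a=2}^s\frac{w_{a-1}}{w_s}\,Y_{a,s}\le\sum_{a=2}^s\Delta^{s-a+1}\,Y_{a,s}.
\]
Call the interval $[a,s]$ \emph{bad} if $Y_{a,s}>(3\Delta)^{-(s-a+1)}$. If no bad interval ends at $s$, then $|R_{i,s}(i)-1|\le1/2$.

Suppose that a bad interval ends at every $s\in(\ell,t]$. Working backward from $t$, we find disjoint adjacent bad intervals whose union ends at $t$ and has some length $l\ge\ell$. There are at most $2^l$ such configurations of length $l$. For each, \eqref{eq:product} bounds the expectation of the product of the corresponding $Y_{a,s}$ by $\rho^l$. So all its intervals are bad with probability at most $(3\Delta\rho)^l$. The total probability is at most $2(6\Delta\rho)^\ell\le2n^{-4}$. Thus, except with probability $2n^{-3}$, every $i$ has some $s(i)\in(\ell,t]$ with $|R_{i,s(i)}(i)-1|\le1/2$.

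\medskip\noindent\emph{Conclusion.} On these events, the response matrix of the tests $f_{i,s(i)}$ is within $3/4$ of $I$ in operator norm. Therefore
\[
\sigma_n(F)\ge\frac{1}{8n^2(\Delta B)^t}\ge n^{-O(\log_\Delta(m/\sigma))}.
\]
The same argument applies to $F'$. The first coordinate of $O_i-O_j$ has density at most $m/(2\sigma)$. So all pairs of columns are at distance at least $\sigma/(mn^3)$, except with probability $1/n$. The total failure probability is at most $5/n+4/n^3\le6/n$. Now apply \eqref{eq:past} and Proposition~\ref{prop:moments}.\hfill$\square$

\section{Proofs for Section~\ref{sec:lower}: lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $p_1,\dots,p_\ell$ be the polynomials over $\mathbb F_q$ of degree at most $r$ with no constant or linear term, so that $\ell=q^{r-1}=n/m$. A state is a triple $(j,a,b)\in[\ell]\times\mathbb F_q^2$. It emits $(x,p_j(x)+ax+b)$ with $x$ uniform. This is the observation matrix of Section~\ref{sec:examples}. Call $j$ the \emph{layer} of the state and $(j,a)$ its \emph{class}.

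\medskip\noindent\emph{Identifying the layers.} Let $\mathcal E$ be the space of real functions on $\mathbb F_q^2$ whose sum over the second coordinate is always zero. For $g\in\mathcal E$, put
\[
(U_jg)(a,b)=q^{-1/2}\sum_xg\big(x,p_j(x)+ax+b\big).
\]
Summing over $b$ shows that $U_jg\in\mathcal E$. For $x\ne x'$, the map $(a,b)\mapsto(ax+b,ax'+b)$ is a bijection, so the cross terms in $\|U_jg\|^2$ vanish. The remaining terms sum to $\|g\|^2$. Thus $U_j$ is an orthogonal map of $\mathcal E$. Extend it by zero on $\mathcal E^\perp$.

Let $M$ be the $n\times n$ matrix whose only nonzero blocks, indexed by layers, are
\[
M_{j,j}=U_jU_j^\top,\qquad M_{j,j-1}=-U_jU_{j-1}^\top .
\]
Its entries have absolute value at most one. Both $M$ and $M^\top$ annihilate functions that are constant on classes. On the orthogonal complement $\mathcal E^\ell$, the matrix $M$ is orthogonally equivalent to the difference map
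\[
(v_1,\dots,v_\ell)\mapsto(v_1,v_2-v_1,\dots,v_\ell-v_{\ell-1}),
\]
whose inverse has norm at most $\ell$.

\medskip\noindent\emph{The two models.} Let $P_0$ move to a uniform state of the current class. Let $P_1$ do the same, except that it interchanges the classes $(\ell,0)$ and $(\ell,1)$. With $J=\one\one^\top/n$, define
\[
T_\beta=\tfrac12P_\beta+\tfrac12J+\tfrac1{4n}M\qquad(\beta=0,1).
\]
These matrices are doubly stochastic, with all entries at least $1/(4n)$. So $T_\beta=\frac14J+\frac34S_\beta$, with $S_\beta$ doubly stochastic.

Every row and column of $T_\beta$ has $q$ entries of size at least $1/(2q)$, so the effective degree is at most $4q$. The matrix $T_\beta$ preserves the space of functions constant on classes, where its singular values are $1$ and $1/2$. On $\mathcal E^\ell$ it equals $M/(4n)$. Hence $\sigma_{\min}(T_\beta)\ge1/(4n\ell)$.

Distinct columns of $O$ differ by $1/q$ in some entry, and $T_0,T_1$ differ by $1/(2q)$ in some entry. So no estimate has error below $1/(4q)$ for both models, even after relabeling.

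\medskip\noindent\emph{Short strings have equal probabilities.} We claim that for $s\le\ell$ the vector
\[
S_\beta D_{y_1}\cdots S_\beta D_{y_s}\one
\]
does not depend on $\beta$, and has the form $c\one+v$ with $v$ supported on the first $s$ layers. This is clear for $s=0$. Suppose it holds for some $s<\ell$, and apply $S_\beta D_y$.

The vector $D_yv$ is supported on the first $s$ layers. The maps $P_0$ and $P_1$ agree on it and preserve that support. The map $J$ sends it to a constant, and $M$ enlarges its support by at most one layer.

It remains to treat $D_y\one$. The indicator of $y$ is the sum of a function of $x$ alone and some $g\in\mathcal E$. So $D_y\one$ is a constant plus $q^{-1/2}(U_1g,\dots,U_\ell g)$. The latter vector is annihilated by $P_\beta$ and $J$, and $M$ maps it into the first layer. This proves the claim.

Consequently, from a uniform start, $S_0$ and $S_1$ give the same distribution on output strings of length at most $\ell$.

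\medskip\noindent\emph{Long strings.} Run $T_\beta$ by restarting from a uniform state with probability $1/4$ at each step, and otherwise using $S_\beta$. Use the same restart times in both models. Given these times, the output distributions agree unless $\ell$ consecutive transitions contain no restart. For samples with $N$ symbols in total, the total variation distance is therefore at most $N(3/4)^\ell$. A successful learner needs this distance to be at least $0.8$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

A noisy parity example for $\theta\in\{0,1\}^\ell$ consists of uniform bits $x_1,\dots,x_\ell$ and a label $x_{\ell+1}$. The label equals $\ip\theta x\bmod2$, flipped with a fixed probability $\eta\in(0,1/2)$.

Consider the chain that generates independent examples one bit at a time. Its state $(j,x_j,c)$ records the position, the current bit and the running parity. Keep only the reachable states. Each has two successors and at most four predecessors, so the effective degree is at most $8$.

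Add a coordinate $b\in\mathbb F_q$ that is resampled uniformly at each step. The effective degree is now at most $8q$. Let the state $(j,x_j,c,b)$ emit $(j,x_j,u,cu+b)$, with $u\in\mathbb F_q$ uniform. Distinct lines share at most one point, so $O$ is $(1/q,\sqrt q)$-separated. Each of $n$, $m$ and $1/\pmin$ is $\Theta(\ell)$.

Since $b$ is uniform, the pairs $(u,cu+b)$ are independent uniform padding. So stationary windows can be simulated from noisy parity examples by choosing a uniform starting position.

Suppose $Q$ has $\ell_1$ error at most $(1-2\eta)/(100(\ell+1))$ on strings of length $\ell+1$. Given $x$, draw the padding, start at position one, and predict the label with the larger value of $Q$. Whenever the prediction differs from $\ip\theta x\bmod 2$, the error of $Q$ on the two strings is at least $1-2\eta$ times their total probability. So the prediction is wrong with probability at most $1/100$ for uniform $x$. Comparing the predictions at $x$ and at $x$ with its $j$th bit flipped, and taking a majority over trials, recovers each $\theta_j$.\hfill$\square$

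\section{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

Each window contributes $(t+1)^2$ unit entries to $\hat H$, and as many to the collection $(\hat H_a)_a$. With $N$ windows, the expected squared Frobenius error of each is at most $(t+1)^2/N$. So with probability at least $0.99$, both errors are at most $\delta=15(t+1)/\sqrt N$. All computations involve only observed strings and take time $\poly(N,n,m,t,L)$. The norms of $A$, $T$ and $F$ are at most $\poly(n,t)$.

\medskip\noindent\emph{The distribution.} Assume $\delta\le\eta$ and $\epsilon\le1$. We have $\|G\|\le1/\eta$ and $\|\hat HG\hat H-\hat H\|\le\eta$. The matrices $\hat HG$ and $G\hat H$ are orthogonal projections. Hence
\[
\|HGH-H\|\le\eta+3\delta+\delta^2/\eta\le5\eta .
\]
Put $\tilde T=TFGAT$. Then $A(\tilde T-T)F=HGH-H$. So every row of $\tilde T-T$ has $\ell_1$ norm at most $\zeta=5\sqrt n\,\eta/\gamma^2$. Choose $\eta$ so that $(L+1)\zeta=\epsilon/4$.

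Let $Q_0$ be \eqref{eq:Q} with the same $G$ but the true $H$ and $H_a$. Since $e^\top A=\pi$ and $Fe=\one$,
\[
Q_0(a_1\cdots a_L)=\pi\tilde TD_{a_1}\tilde T\cdots D_{a_L}\tilde T\one .
\]
Replacing $\tilde T$ by $T$ gives the true probability. Expand in $\tilde T-T$, take entrywise absolute values, and use $\sum_aD_a=I$. This yields
\[
\sum_w|Q_0(w)-\Prob[w]|\le(1+\zeta)^{L+1}-1\le\epsilon/2 .
\]

Now expand $Q$ in the estimation errors of its $L+2$ empirical factors. A term with $j\ge1$ errors is a product of those errors and $j+1$ error-free stretches. A stretch containing output symbols has the form
\[
X\,(D_a\tilde T\cdots\tilde TD_{a'})\,Y,\qquad X\in\{GAT,\ \pi\tilde T\},\quad Y\in\{TFG,\ \tilde T\one\}.
\]
Summed over its symbols, the absolute entries of the middle factor total at most $n(1+\zeta)^L\le2n$. The other possible stretches are $e^\top$, $e$, $G$, $e^\top HG$ and $GHe$. So the norms of any one stretch, summed over its symbols, are at most some $M=\poly(n,t,1/\eta)$. The corresponding sum for an error factor is at most $\sqrt m\,\delta$. Therefore
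\[
\sum_w|Q(w)-Q_0(w)|\le M\big((1+M\sqrt m\,\delta)^{L+2}-1\big).
\]
An inverse polynomial $\delta$ makes this at most $\epsilon/2$.

\medskip\noindent\emph{The parameters.} This part follows \cite{MR,AHK}. Now $\sigma_n(H)\ge\gamma^3$. Let $U$ and $V$ contain the top $n$ left and right singular vectors of $\hat H$. Put $W=U^\top AT$ and $Y=FV$. For $\delta\le\gamma^3/4$, the matrix $U^\top HV=WY$ has least singular value at least $\gamma^3/2$. So $W$, $Y$, $T$ and their inverses have polynomially bounded norms.

Let $M_a=U^\top H_aV=WD_aTY$ and $M_*=\sum_aM_a=WTY$. Then
\begin{equation}\label{eq:similar}
M_aM_*^{-1}=WD_aW^{-1},\qquad M_*(U^\top HV)^{-1}=WTW^{-1},\qquad U^\top He=W\one .
\end{equation}
Once $\delta$ is small enough, the empirical versions of the left sides have error at most $\delta$ times a polynomial.

Draw a standard Gaussian $g\in\R^m$. With probability at least $0.98$, we have $\|g\|\le10\sqrt m$, and the numbers $\ip g{O_i}$ differ pairwise by at least $\gamma/(100n^2)$. These numbers are the eigenvalues of $\sum_ag_aM_aM_*^{-1}$, and the columns of $W$ are its eigenvectors.

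In the basis $W$, the empirical version of this matrix is a diagonal matrix plus an error. When the error is much smaller than the gaps, Gershgorin's theorem shows that the eigenvalues remain real and simple. The eigenvector equation then shows that each unit eigenvector is within $O(\text{error}/\text{gap})$ of a coordinate axis. So we recover the columns of $W$, up to order and scale, to any inverse polynomial accuracy. The last identity in \eqref{eq:similar} fixes the scales through a polynomially conditioned linear system. Conjugating the first two identities then gives every $D_a$ and $T$, with error at most $\delta$ times a polynomial.\hfill$\square$

\end{document}
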